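# Characterising translation invariant elicitable functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all accuracy rewarding, lower semicontinuous scoring functions that elicit a translation invariant functional. The score need not be convex or differentiable, and the functional need not be monotone or continuous. There are two cases. If every set of optimal forecasts is an interval, the functional is a shortfall under an Esscher transform and has an infinite-dimensional family of scores. Otherwise it has essentially *one* consistent score, an exponential weight times a function of the forecast error. In particular, the biweight and Cauchy location functionals determine their scores, and the $L^p$-quantiles, $p\ge0$, are the only functionals in this class that are both translation invariant and positive homogeneous. In both cases some strictly consistent score ranks forecasts independently of the origin. We show that the analogous statement fails for positive homogeneity on the real line and for higher-order elicitability.

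*Key words:* Elicitability, translation invariance, non-convex scores, Esscher transform, M-estimation

## 1. Introduction

A functional is elicitable if it minimises an expected score, a property on which forecast comparison and comparative backtesting rest (Gneiting 2011, Nolde and Ziegel 2017). Ince et al. (2025) use it as a method of construction. They start from a score $\phi(|z-x|)\mu(z,x)$ that grows as the forecast $z$ moves away from the realisation $x$, and derive properties of the functional from those of $\phi$ and $\mu$. For translation invariance they give a sufficient condition, that $\mu$ depends on $x-z$ only, but no converse. This leads to our question: *which scores produce a translation invariant functional?*

Earlier work concerns functionals that are the root of a single estimating equation. Weber (2006), Bellini and Bignozzi (2015) and Delbaen et al. (2016) arrive at shortfall risk measures by assuming monotonicity together with continuity or convexity. Páles (1988) solves the multiplicative version of the problem for quasideviation means, which need not be monotone. Fissler and Ziegel (2019) study invariant scores for given functionals, such as means, quantiles and the pair of Value-at-Risk and Expected Shortfall. The construction of Ince et al. (2025), however, also produces non-convex scores. The optimal forecast may then jump between competing local minima, and the first-order condition no longer describes it.

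We answer the question for all accuracy rewarding scores that are lower semicontinuous in the forecast. The functional is translation invariant if and only if

$$S(z,x)=e^{\gamma x}L(x-z)\tag{1}$$

for a function $L$, or

$$S(z,x)=e^{\gamma x}\int_z^x l(x-u)\,\nu(du)\tag{2}$$

for a non-decreasing function $l$ and a measure $\nu$. The main step is a uniqueness theorem. If a translation invariant functional has even one set of optimal forecasts that is not an interval, then it determines its score, up to scaling and adding a function of $x$. Such uniqueness was known for the zero-one losses of the mode and the modal interval (Lambert and Shoham 2009, Brehmer and Gneiting 2021). We obtain it, in particular, for every symmetric non-convex loss in our class, smooth or not. Form (2) covers the remaining functionals and extends the earlier representations to our setting.

The paper is organised as follows. Section 2 fixes the setting. Section 3 proves the uniqueness theorem and the characterisation, and Section 4 gives examples. Section 5 treats positive homogeneity and higher-order elicitability, and Section 6 concludes.

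## 2. Elicitable functionals

### 2.1. Preliminaries

Let $\mathcal M$ be the set of non-zero, non-negative measures on $\mathbb R$ with finite support, and write $\langle f,m\rangle:=\int f\,dm$. By $m_j\to m$ we mean that the supports lie in a fixed finite set and the weights converge. We set $u^\pm:=\max\{\pm u,0\}$, and $\int_z^x:=-\int_x^z$ for $z>x$.

Besides the separation theorem for convex sets and the differentiation theorem for Radon measures, we use two classical facts. A Borel function $\chi>0$ with $\chi(c+c')=\chi(c)\chi(c')$ is an exponential. A lower semicontinuous function $\mathbb R\to\mathbb R$ is continuous at every point of a dense $G_\delta$ set.

**Definition 1 (Accuracy rewarding score).** A *score* is a function $S:\mathbb R^2\to\mathbb R$ such that $S(z,x)$ is lower semicontinuous in $z$ and Borel in $x$. It is *accuracy rewarding* if $S(x,x)=0<S(z,x)$ for $z\ne x$, and $S(\cdot,x)$ is non-increasing on $(-\infty,x]$ and non-decreasing on $[x,\infty)$.

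The multiplicative scores of Ince et al. (2025) are accuracy rewarding by their Lemma 1, and lower semicontinuity is the hypothesis of their existence result. We use none of their convexity assumptions.

### 2.2. Elicitability and gaps

Throughout, $S$ is an accuracy rewarding score and

$$\rho[X]:=\operatorname*{argmin}_{z\in\mathbb R}\mathbb E[S(z,X)].$$

This is defined on the set $\mathcal X_S$ of random variables whose expected scores are all finite. We write $\rho^-:=\inf\rho$ and $\rho^+:=\sup\rho$.

For $m\in\mathcal M$, let $S(z,m):=\langle S(z,\cdot),m\rangle$. Let $\rho_K[m]$ be the set of minimisers of $S(\cdot,m)$ over $K\subseteq\mathbb R$, and let $\rho[m]:=\rho_{\mathbb R}[m]$. For a second score $S'$, not necessarily accuracy rewarding, we define $\rho'_K$ and $\rho'$ in the same way.

**Definition 2.**

i) $S'$ is *consistent* for $\rho$ if $\rho[m]\subseteq\rho'[m]$ for all $m\in\mathcal M$, and *strictly consistent* if equality always holds.

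ii) $\rho$ is *translation invariant* if $\rho[X+c]=\rho[X]+c$ for all $c\in\mathbb R$ and all $X$ with finitely many values. It is *positive homogeneous* if $\rho[tX]=t\rho[X]$ for all such $X$ and all $t>0$.

iii) For $a<b$, the interval $(a,b)$ is a *gap* of $\rho[m]$ if $\rho[m]\cap[a,b]=\{a,b\}$. We say that $\rho$ *has gaps* if some $\rho[m]$, $m\in\mathcal M$, has one.

Our hypotheses thus involve finitely supported distributions only. Theorem 3 extends translation invariance to $\mathcal X_S$.

**Lemma 1.** *Let $K$ be $\mathbb R$ or a non-empty compact set. Then the following hold:*

*i) $\rho_K[m]$ is non-empty and compact, and $\rho[m]$ lies in the convex hull of the support of $m$. If $m_j\to m$ in $\mathcal M$ and $z_j\in\rho_K[m_j]$, then $(z_j)$ is bounded and its limit points lie in $\rho_K[m]$.*

*ii) If $\rho[m]\cap\rho[n]\neq\emptyset$, then $\rho[m]\cap\rho[n]=\rho[m+n]$.*

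*iii) If $\rho_K[m]\cap\rho'_K[m]\ne\emptyset$ for all $m$, then $\rho_K[m]\subseteq\rho_K'[m]$ for all $m$.*

*Proof.* Item i). A point outside the convex hull is strictly worse than the nearest endpoint, so the first claims follow from lower semicontinuity. Each $S(\cdot,x)$ is locally bounded, hence $S(\cdot,m_j)\to S(\cdot,m)$ locally uniformly. If $z_j\to z$ along a subsequence, then along it $S(z,m)\le\liminf S(z_j,m_j)\le S(y,m)$ for all $y\in K$.

Item ii) is immediate.

Item iii). If $z\in\rho_K[m]$, then $\rho_K[m+\varepsilon\delta_z]=\{z\}$ for every $\varepsilon>0$. Hence $S'(z,m+\varepsilon\delta_z)\le S'(y,m+\varepsilon\delta_z)$ for all $y\in K$. Let $\varepsilon\downarrow0$. ∎

Apply iii), in both directions, to $S$ and $S(\cdot+c,\cdot+c)$. This shows that $\rho$ is translation invariant as soon as $\rho^-$, $\rho^+$ or any other selection is.

**Lemma 2.** *Let $y<\xi<y'$ and $S(\xi,m)>\max\{S(y,m),S(y',m)\}$. Then $\xi$ lies in a gap of $\rho[m+t\delta_w]$ for some $t\ge0$ and $w\in\{y,y'\}$.*

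*Proof.* For $u\in\mathbb R$ let $m_u:=m+u^-\delta_y+u^+\delta_{y'}$. Under $m_u$, one of $y,y'$ is strictly better than $\xi$, so $\xi\notin\rho[m_u]$. Consider the set of $u$ for which $\rho[m_u]$ meets $(-\infty,\xi]$, and the set of $u$ for which it meets $[\xi,\infty)$. By Lemma 1 i), these sets are closed and cover $\mathbb R$. Both are non-empty, since $m_u/|u|$ tends to $\delta_y$ as $u\to-\infty$ and to $\delta_{y'}$ as $u\to\infty$. As $\mathbb R$ is connected, they intersect. ∎

## 3. Characterising translation invariance

### 3.1. Functionals with gaps

We first show that across a gap all consistent scores have proportional increments. For functionals with finitely many values, this principle appears in Lambert and Shoham (2009).

**Lemma 3.** *Let $(a,b)$ be a gap of $\rho[m]$ and let $S'$ be consistent for $\rho$. Then there is $\lambda\ge0$ with*

$$S'(b,\cdot)-S'(a,\cdot)=\lambda\,\big(S(b,\cdot)-S(a,\cdot)\big).$$

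*Proof.* Call a set $K$ as in Lemma 1 *stable* if $\rho_K[n]\subseteq\rho'_K[n]$ for all $n\in\mathcal M$. By consistency, $\mathbb R$ is stable.

We claim that if $K$ is stable, then so is $K_1:=\rho_K[m_1]$ for every $m_1\in\mathcal M$. Fix $n$, and take $z_j\in\rho_K[m_1+n/j]$ and $y\in K_1$. For both $T=S$ and $T=S'$, the point $z_j$ minimises $T(\cdot,m_1+n/j)$ over $K$, and $y$ minimises $T(\cdot,m_1)$ over $K$. Hence $T(z_j,n)\le T(y,n)$. A limit point of $(z_j)$ lies in $K_1$, and by lower semicontinuity it belongs to $\rho_{K_1}[n]\cap\rho'_{K_1}[n]$. Lemma 1 iii) gives the claim.

Under $n_0:=S(a,b)\delta_a+S(b,a)\delta_b$, the points $a$ and $b$ have equal scores, and every point outside $[a,b]$ is strictly worse. Thus $\{a,b\}=\rho_{\rho[m]}[n_0]$, and this set is stable.

Let $D:=S(b,\cdot)-S(a,\cdot)$ and define $D'$ likewise. Then $D(a)>0>D(b)$. By stability, $D'(a)\ge0$, and $\langle D,n\rangle=0$ implies $\langle D',n\rangle=0$. In particular, $D'$ vanishes wherever $D$ does. If $D(x)>0>D(y)$, then $n=\delta_x/D(x)-\delta_y/D(y)$ yields $D'(x)/D(x)=D'(y)/D(y)$. So $D'/D$ is a non-negative constant on $\{D\ne0\}$. ∎

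We compare the multipliers of different gaps by going around a cycle of four gaps. This device comes from the theory of indecomposable polytopes, where affinely independent cycles are known to be rigid (Kallay 1982, Przesławski and Yost 2016). In our setting translation invariance supplies the cycles, and accuracy rewarding supplies the independence.

**Lemma 4.** *Let $z_0<z_1<z_2<z_3$ and let $(z_0,z_2)$ be a gap of $\rho[m]$. Then the functions $D_i:=S(z_i,\cdot)-S(z_{i-1},\cdot)$, $i=1,2,3$, are linearly independent.*

*Proof.* By accuracy rewarding, $D_i(z_j)\le0$ for $i\le j$ and $D_i(z_j)\ge0$ for $i>j$. The inequality is strict if $i\in\{j,j+1\}$. The gap gives

$$\langle D_1,m\rangle>0,\qquad\langle D_2,m\rangle<0,\qquad\langle D_3,m\rangle\ge0.$$

Suppose that $F:=\sum_i\alpha_iD_i$ vanishes. We may assume $\alpha_2\ge0$. Three cases are impossible:

- If $\alpha_1<0\le\alpha_3$, then $F(z_1)>0$.
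- If $\alpha_3<0\le\alpha_1$, then $F(z_2)<0$.
- If $\alpha_1,\alpha_3<0$, then $\langle F,m\rangle<0$.

Hence all $\alpha_i$ are non-negative. Now $F(z_0)=0$ gives $\alpha_1=0$, and $F(z_3)=0$ gives $\alpha_3=0$. Since $D_2\neq0$, also $\alpha_2=0$. ∎

The next lemma provides enough gaps.

**Lemma 5.** *If $\rho$ is translation invariant, then the set of all its gap lengths has no smallest element.*

*Proof.* Suppose that $(a,b)$ is a gap of $\rho[m]$ whose length $d$ is the smallest possible. Fix $\xi\in(a,b)$ and let $n_u:=\delta_\xi+u^-\delta_a+u^+\delta_b$. The function

$$\Delta(u):=S(a,n_u)-S(b,n_u)=S(a,\xi)-S(b,\xi)+u^+S(a,b)-u^-S(b,a)$$

is an increasing bijection of $\mathbb R$. Let $u_0$ be its zero and put $n:=n_{u_0}$. If $u_0\ge0$, then

$$S(\xi,n)=u_0S(\xi,b)\le u_0S(a,b)<S(a,n).$$

If $u_0<0$, then symmetrically $S(\xi,n)<S(b,n)$. The set $\{r\ge0: a,b\in\rho[m+rn]\}$ is therefore bounded. It is closed and contains $0$, so it has a largest element $r^*$.

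Put $m^*:=m+r^*n$ and $K:=\rho[m^*]$. As no gap is shorter than $d$, the set $K\cap[a,b]$ is either $\{a,b\}$ or $[a,b]$.

*Case 1: $K\cap[a,b]=\{a,b\}$.* Under both $m^*$ and $n_u$, no point outside $[a,b]$ is better than the nearest endpoint. Hence, for $\varepsilon>0$,

$$R_u^\varepsilon:=\rho_{[a,b]}[m^*+\varepsilon n_u]=\rho[m^*+\varepsilon n_u]\cap[a,b].$$

Every $z\in R_u^\varepsilon$ satisfies $S(z,n_u)\le\min\{S(a,n_u),S(b,n_u)\}$. For fixed $u$, the limit points of such $z$ as $\varepsilon\downarrow0$ lie in $\{a,b\}$ and satisfy the same inequality. The only limit point is thus $a$ if $u<u_0$, and $b$ if $u>u_0$. Moreover, $S(\xi,m^*)>S(a,m^*)$. We can therefore fix $\varepsilon>0$ such that

$$R^\varepsilon_{u_0-1}\subseteq[a,\xi),\qquad R^\varepsilon_{u_0+1}\subseteq(\xi,b],\qquad \xi\notin R^\varepsilon_u\ \text{ for }|u-u_0|\le1 .$$

By connectedness, as in Lemma 2, there is $u\in[u_0-1,u_0+1]$ for which $R_u^\varepsilon$ has points on both sides of $\xi$. Then $\rho[m^*+\varepsilon n_u]$ has a gap inside $[a,b]$, and by minimality of $d$ this gap is $(a,b)$. It follows that $\Delta(u)=0$, so $n_u=n$ and $a,b\in\rho[m+(r^*+\varepsilon)n]$. This contradicts the choice of $r^*$.

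*Case 2: $K\supseteq[a,b]$.* We first show that every sufficiently short compact interval is a value of $\rho$. By translation invariance and Lemma 1 ii), translates and non-empty finite intersections of values are again values. The gaps of $K$ have length at least $d$, so $K$ has finitely many components. Choose $\eta\in(0,d)$ smaller than the length of each non-degenerate component. Then $K_1:=K\cap(K+\eta)$ is a non-empty finite union of non-degenerate intervals. For all small $\theta>0$,

$$(K_1-\min K_1-\theta)\cap(K_1-\max K_1+\theta)=[-\theta,\theta],$$

as required.

Next, $S(\cdot,m)+r^*S(\cdot,n)$ is constant on $[a,b]$, and both terms are lower semicontinuous. Hence the restriction of $S(\cdot,m)$ to $[a,b]$ is continuous. Its smallest maximiser $\zeta$ lies in the gap $(a,b)$. Choose $y<\zeta<y'$ in $(a,b)$ and $m_1\in\mathcal M$ with $\rho[m_1]=[y,y']$. We have $S(y,m)<S(\zeta,m)$ and $S(y',m)\le S(\zeta,m)$. So for small $s>0$, the measure $m_2:=m+s\delta_{y'}$ satisfies

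$$S(\zeta,m_2)>\max\{S(y,m_2),S(y',m_2)\}.$$

The same inequality holds for $m_1+\varepsilon m_2$, for every $\varepsilon>0$. By Lemma 2, there are $t\geq0$ and $w\in\{y,y'\}$, depending on $\varepsilon$, such that $R^\varepsilon:=\rho[m_1+\varepsilon m_2+t\delta_w]$ has a gap.

All sets $R^\varepsilon$ lie in one compact interval $J\supseteq[a,b]$. Comparing $z\in R^\varepsilon$ with $w$ gives

$$S(z,m_1)\le\min S(\cdot,m_1)+\varepsilon S(w,m_2).$$

On the compact set $J\setminus(a,b)$, the function $S(\cdot,m_1)$ is bounded away from its global minimum. Hence $R^\varepsilon\subseteq(a,b)$ for small $\varepsilon$, and its gap is shorter than $d$, a contradiction. ∎

We call $L$ a *loss* if $L(x-z)$ is an accuracy rewarding score.

**Theorem 1 (Uniqueness of the score).** *Let $\rho$ be translation invariant and have gaps. Then the following hold:*

*i) Every consistent score for $\rho$ is of the form $S'(z,x)=\lambda S(z,x)+k(x)$ with $\lambda\ge0$.*

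*ii) $S$ is of the form (1), with $\gamma\in\mathbb R$ and a loss $L$.*

*Proof.* Item i). Let $\mathcal D$ be the set of gap lengths and $G$ the additive group it generates. By Lemma 5, $\mathcal D$ is infinite and $G$ is not cyclic. Hence $G$ is dense.

By translation invariance, $(z,z+d)$ is a gap of some value of $\rho$ for all $z\in\mathbb R$ and $d\in\mathcal D$. Let $\lambda_d(z)$ be its multiplier from Lemma 3. Take $d<d'$ in $\mathcal D$ and

$$(z_0,z_1,z_2,z_3):=(z,\ z+d,\ z+d',\ z+d+d').$$

Compute $S'(z_3,\cdot)-S'(z_0,\cdot)$ once through $z_1$ and once through $z_2$. In the notation of Lemma 4, this gives

$$\lambda_d(z)D_1+\lambda_{d'}(z+d)(D_2+D_3)=\lambda_{d'}(z)(D_1+D_2)+\lambda_d(z+d')D_3 .$$

By that lemma, the four multipliers are equal. Thus $\lambda(z):=\lambda_d(z)$ does not depend on $d$, and every element of $G$ is a period of $\lambda$. Consequently, for all $z$ and $x$, the function $S'(\cdot,x)-\lambda(z)S(\cdot,x)$ is constant on the dense set $z+G$.

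Let $C_x$ be the dense set of common continuity points of $S(\cdot,x)$ and $S'(\cdot,x)$. Approximating $y\in C_x$ by points of $z+G$, we obtain

$$S'(y,x)-\lambda(z)S(y,x)=S'(z,x)-\lambda(z)S(z,x),\qquad y\in C_x,\ z\in\mathbb R.\tag{3}$$

We claim that $\lambda$ is constant. Suppose first that $S(y_1,x)\ne S(y_2,x)$ for some $x$ and some $y_1,y_2\in C_x$. Then (3) gives

$$\lambda(z)=\frac{S'(y_1,x)-S'(y_2,x)}{S(y_1,x)-S(y_2,x)}\qquad\text{for all }z.$$

Otherwise each $S(\cdot,x)$ is constant on $C_x$, and monotonicity yields $S(z,x)=v(x)1_{z\ne x}$ with $v>0$. Then $\rho[\delta_a/v(a)+\delta_b/v(b)]=\{a,b\}$ for all $a<b$. So $G=\mathbb R$, and $\lambda$ is again constant.

Now (3) shows that $S'(z,x)-\lambda S(z,x)$ does not depend on $z$.

Item ii). The score $S(z+c,x+c)$ is consistent for $\rho$ and vanishes exactly on the diagonal. By i), it equals $\chi(c)S(z,x)$ for some $\chi(c)>0$. Clearly $\chi(c+c')=\chi(c)\chi(c')$. Since $\chi(c)=S(0,c)/S(-c,0)$ for $c\neq0$, the function $\chi$ is Borel. Hence $\chi(c)=e^{\gamma c}$, and (1) holds with $L(t):=S(-t,0)$. ∎

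### 3.2. Functionals without gaps

Here we adapt known ideas, with the aim of avoiding any additional regularity. The separation argument follows Weber (2006), and a multiplicative weight appears in Páles (1988). The integral representation is a form of Osband's principle (Osband 1985, Steinwart et al. 2014, Ehm et al. 2016). We start with a version of Farkas' lemma.

**Lemma 6.** *Let $f,g:\mathbb R\to\mathbb R$ each take positive and negative values. Suppose that $\langle f,m\rangle<0$ implies $\langle g,m\rangle\le0$ for all $m\in\mathcal M$. Then $g\le\kappa f$ for some $\kappa>0$.*

*Proof.* Adding a small mass at a point where $f<0$ extends the implication to $\langle f,m\rangle\le0$. So $g\le0$ on $\{f\le0\}$. If $f(x)>0>f(y)$, then $m=\delta_x/f(x)-\delta_y/f(y)$ gives $g(x)/f(x)\le g(y)/f(y)$. Take $\kappa:=\sup_{f(x)>0}g(x)/f(x)$. ∎

We call $(\gamma,l,\nu)$ a *shortfall triple* if $\gamma\in\mathbb R$, the function $l:\mathbb R\to\mathbb R$ is non-decreasing with $l(-t)<0<l(t)$ for $t>0$, and $\nu$ is an atomless Radon measure with support $\mathbb R$.

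**Theorem 2.** *Let $\rho$ be translation invariant and have no gaps. Then $S$ is of the form (2) for a shortfall triple $(\gamma,l,\nu)$.*

*Proof.* By Lemma 2, every $S(\cdot,m)$ is quasi-convex. It is therefore non-increasing on $(-\infty,\rho^-[m]]$ and non-decreasing on $[\rho^-[m],\infty)$.

*Step 1: separation.* Let $A:=\{m\in\mathcal M:\rho^-[m]\le0\}$ and $B:=\mathcal M\setminus A$. We have $m\in A$ if and only if $S(0,m)\le S(z,m)$ for all $z>0$, so $A$ is a convex cone. If $m,n\in B$ and $z:=\rho^-[m]\le\rho^-[n]$, then $S(z,m+n)<S(0,m+n)$. So $B$ is a convex cone too.

In the space of finitely supported signed measures, the convex set $B-A$ does not contain $0$. By Lemma 1 i), for every $n\in\mathcal M$ and all small $\varepsilon\geq0$ we have $\delta_1+\varepsilon n\in B$ and $\delta_{-1}+\varepsilon n\in A$. Hence $\delta_1-\delta_{-1}$ is an algebraically interior point of $B-A$. The separation theorem yields $\psi:\mathbb R\to\mathbb R$ with $\psi(1)>\psi(-1)$ and $\langle\psi,\cdot\rangle\ge0$ on $B-A$.

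As $A$ and $B$ are cones, $\langle\psi,\cdot\rangle$ is non-positive on $A$ and non-negative on $B$. With $\psi_z:=\psi(\cdot-z)$, translation invariance gives

$$\langle\psi_z,m\rangle<0\ \Longrightarrow\ \rho^-[m]\le z\ \Longrightarrow\ \langle\psi_z,m\rangle\le0 .\tag{4}$$

For $x<0<x'$ and all small $\varepsilon\ge0$, Lemma 1 i) also gives

$$\psi(x)+\varepsilon\psi(x')\le0\le\varepsilon\psi(x)+\psi(x').$$

So either both $\psi(x)$ and $\psi(x')$ vanish, or $\psi(x)<0<\psi(x')$. Since $\psi(1)>\psi(-1)$, the second alternative holds for all $x<0<x'$.

*Step 2: the weight.* For $h>0$ let $I(h):=\{\alpha\in\mathbb R:\psi_h\le e^\alpha\psi\}$. This set is closed, and it is non-empty by (4) and Lemma 6. Evaluating at a point $x>h$ and at a point $x<0$ shows that it is bounded. Moreover $I(h)+I(h')\subseteq I(h+h')$, so $\min I$ is subadditive. Define

$$\Gamma(h):=\sup\Big\{\sum_{i=1}^k\min I(h_i)\ :\ k\in\mathbb N,\ h_i>0,\ \sum_{i=1}^kh_i=h\Big\}.$$

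Each of these sums lies in $I(h)$, hence $\Gamma(h)\in I(h)$.

Concatenating decompositions shows that $\Gamma$ is superadditive. Conversely, splitting at most one term turns a decomposition of $h+h'$ into one of $h$ followed by one of $h'$, and does not decrease the sum. So $\Gamma$ is additive, and it extends additively to $\mathbb R$.

Put $\omega:=e^{-\Gamma}$ and $l:=\psi/\omega$. The relation $\Gamma(h)\in I(h)$ reads $l(x-h)\le l(x)$. Thus $l$ is non-decreasing, and it has the signs of $\psi$.

*Step 3: the measure.* For $y<z$ let $D_{y,z}:=(S(y,\cdot)-S(z,\cdot))/\omega$. By (4) and the shape of $S(\cdot,m)$,

$$\langle\psi_y,m\rangle<0\Rightarrow\langle\omega D_{y,z},m\rangle\le0,\qquad \langle\omega D_{y,z},m\rangle<0\Rightarrow\langle\psi_z,m\rangle\le0 .$$

Lemma 6 gives $\kappa_1,\kappa_2>0$, depending on $y$ and $z$, with

$$\kappa_1\,l(x-z)\le D_{y,z}(x)\le\kappa_2\,l(x-y)\qquad\text{for all }x.\tag{5}$$

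Fix $N\in\mathbb N$, restrict $y,z$ to $[-N,N]$, and let $x_0:=N+1$. Taking $x=\pm x_0$ in (5) gives

$$\frac{l(x_0-z)}{l(x_0-y)}\le\frac{\kappa_2}{\kappa_1}\le\frac{l(-x_0-z)}{l(-x_0-y)} .\tag{6}$$

Hence the ratios of the positive numbers $\kappa_1$, $\kappa_2$, $D_{y,z}(x_0)$ and $-D_{y,z}(-x_0)$ are bounded in terms of $N$. By (5), there is a constant $C=C(x,N)$ with

$$|D_{y,z}(x)|\le C\min\{D_{y,z}(x_0),\,-D_{y,z}(-x_0)\}.\tag{7}$$

On $[-N,N]$, the function $S(\cdot,x_0)$ is non-increasing and lower semicontinuous, hence right-continuous. Likewise $S(\cdot,-x_0)$ is left-continuous there. By (7), every $S(\cdot,x)$ is therefore continuous. It is also locally of bounded variation. So $\sigma_x([y,z]):=D_{y,z}(x)$ defines an atomless signed measure on $[-N,N]$, and $|\sigma_x|\le C\sigma_{x_0}$.

For all but countably many $u\in(-N,N)$, the function $l$ is continuous at $x-u$ and at $\pm x_0-u$. For such $u$, (5) and (6) give

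$$\lim_{\varepsilon\downarrow0}\frac{\sigma_x([u-\varepsilon,u+\varepsilon])}{\sigma_{x_0}([u-\varepsilon,u+\varepsilon])}=\frac{l(x-u)}{l(x_0-u)} .$$

By the differentiation theorem, $\sigma_x(du)=l(x-u)\nu(du)$ on $(-N,N)$, where $\nu(du):=\sigma_{x_0}(du)/l(x_0-u)$. This measure is atomless and charges every subinterval. It is determined by $\sigma_x$ for any $x>N$, so the definitions for different $N$ agree. As $S(x,x)=0$, we obtain

$$S(z,x)=\omega(x)\int_z^xl(x-u)\,\nu(du).$$

For $z=0$, the integral is positive and monotone in $x$ on each open half-line. Hence $\omega$ is Borel, and so $\omega(x)=e^{\gamma x}$. ∎

### 3.3. The characterisation

**Theorem 3.** *For an accuracy rewarding score $S$, the following are equivalent:*

*i) $\rho$ is translation invariant.*

*ii) $S$ is of the form (1) with a loss $L$, or of the form (2) with a shortfall triple.*

*iii) Some score of the form (1), with a loss $L$, is strictly consistent for $\rho$.*

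*In this case $\rho[X+c]=\rho[X]+c$ whenever $X,X+c\in\mathcal X_S$. If $S$ is of the form (2), then for all $X\in\mathcal X_S$,*

$$\rho[X]=\big[\sup\{u:\Psi_X(u)>0\},\ \inf\{u:\Psi_X(u)<0\}\big],\qquad\Psi_X(u):=\mathbb E\big[e^{\gamma X}l(X-u)\big].\tag{8}$$

*Proof.* We first prove (8). Every score of the form (2) is accuracy rewarding, and for $y<z$ it satisfies

$$\int_y^ze^{\gamma x}|l(x-u)|\,\nu(du)\le S(y,x)+S(z,x).$$

So $e^{\gamma X}l(X-u)$ is integrable for a dense set of $u$, and by monotonicity for all $u$. Fubini's theorem gives

$$\mathbb E[S(y,X)]-\mathbb E[S(z,X)]=\int_y^z\Psi_X\,d\nu .$$

The function $\Psi_X$ is non-increasing. By monotone convergence it is positive near $-\infty$ and negative near $+\infty$. As $\nu$ is atomless with full support, (8) follows.

Theorems 1 and 2 show that i) implies ii). The right-hand side of (8) does not involve $\nu$, and for Lebesgue measure (2) becomes (1) with $L(t)=\int_0^tl(s)\,ds$. So ii) implies iii). A shift of both arguments by $c$ multiplies (1) by $e^{\gamma c}$, so iii) implies i). The same observation, together with $\Psi_{X+c}(u+c)=e^{\gamma c}\Psi_X(u)$, gives translation invariance on $\mathcal X_S$. ∎

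Formula (8) describes a shortfall computed under an Esscher transform of the law of $X$. The next result decides which case a given loss belongs to.

**Proposition 1.** *Let $S$ be of the form (1) with a loss $L$. Then $\rho$ has no gaps if and only if*

$$L(t)=\int_0^te^{\beta s}l(s)\,ds$$

*for some $\beta\in\mathbb R$ and some $l$ as in a shortfall triple. In particular, $\rho$ has gaps if $L$ is even and not convex, or if $L(t)/|t|\to0$ as $|t|\to\infty$.*

*Proof.* If $L$ has this form, then $S$ is given by (2) with the triple $(\gamma+\beta,\,l,\,e^{-\beta u}du)$. By (8), there are no gaps.

Conversely, suppose there are no gaps, and write the triple from Theorem 2 as $(\gamma+\beta,l,\nu)$. Put $\tilde\nu(du):=e^{\beta u}\nu(du)$. Equating (1) and (2) at $(z+c,c)$ gives

$$L(-z)=\int_z^0e^{-\beta u}l(-u)\,\tilde\nu(c+du)\qquad\text{for all }z,c.$$

The integrand vanishes at most at $0$ and $\tilde\nu$ is atomless, so this identity determines $\tilde\nu(c+\cdot)$. Hence $\tilde\nu$ is translation invariant, that is, a positive multiple of Lebesgue measure. We absorb the constant into $l$.

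Finally, such an $L$ is convex on $[0,\infty)$ if $\beta\ge0$, and on $(-\infty,0]$ if $\beta\le0$. It thus grows at least linearly on one side, and it is convex if it is even. ∎

We now obtain a converse to Theorem 1 i) of Ince et al. (2025).

**Corollary 1.** *Let $S(z,x)=\phi(|z-x|)\mu(z,x)$ with $\phi$ real-valued and $0\le\mu\le1$. Then $\rho$ is translation invariant if and only if it has a strictly consistent score $L(x-z)$. If $\rho$ has gaps, this holds if and only if $\mu(z+c,x+c)=\mu(z,x)$ for all $c$ and all $z\ne x$.*

*Proof.* Sufficiency is clear. If $\rho$ is translation invariant with gaps, then $S$ is of the form (1). Since $S(z+c,x+c)\le\phi(|z-x|)$ for all $c$, we have $\gamma=0$. If there are no gaps, replace $\nu$ in (2) by $e^{-\gamma u}du$. By (8), this gives the strictly consistent score $L(x-z)$ with

$$L(t)=\int_0^te^{\gamma s}l(s)\,ds.\tag{9}$$

∎

Bellini et al. (2014) show that the positive homogeneous generalised quantiles, which have convex losses by definition, are the $L^p$-quantiles with $p\ge1$. The next result assumes neither convexity nor a score that depends on $x-z$ only.

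**Corollary 2.** *The functional $\rho$ is translation invariant and positive homogeneous if and only if, for some $p\ge0$ and $\alpha\in(0,1)$, it has the strictly consistent score*

$$|x-z|^p\big(\alpha1_{x>z}+(1-\alpha)1_{x<z}\big).$$

*Proof.* Sufficiency is clear. For necessity, suppose first that $\rho$ has gaps. By Theorem 1, $S$ is of the form (1), and $S(tz,tx)=\chi(t)S(z,x)$ for $t>0$. This forces $\gamma=0$ and $L(ts)=\chi(t)L(s)$. The function $\chi(t)=L(t)/L(1)$ is multiplicative and non-decreasing, so $\chi(t)=t^p$ with $p\ge0$.

Now suppose there are no gaps, and let $\psi(s)=e^{\gamma s}l(s)$ be as in the proof of Theorem 2. By homogeneity, $\psi(t\,\cdot)$ also satisfies (4) at $z=0$. Lemma 6 gives $\kappa,\kappa'>0$ with

$$\psi(t\,\cdot)\le\kappa\psi\le\kappa\kappa'\psi(t\,\cdot).$$

As $\psi$ takes both signs, $\kappa\kappa'=1$ and $\psi(t\,\cdot)=\kappa\psi$. The factor $\kappa=\psi(t)/\psi(1)$ is multiplicative in $t$, Borel, and bounded near $0$. Hence it equals $t^q$ with $q\ge0$. The loss (9) is then a positive multiple of the stated one, with $p=q+1$. ∎

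## 4. Examples: with and without gaps

**Example 1 (Mean, quantiles and Esscher premium).** For $\gamma=0$, formula (2) gives Bregman scores if $l(t)=t$, and generalised piecewise linear scores if $l(t)=\alpha-1_{t<0}$ (Gneiting 2011). For $l(t)=t$ and $\gamma>0$, (8) is the Esscher premium $\mathbb E[Xe^{\gamma X}]/\mathbb E[e^{\gamma X}]$, whose score $e^{\gamma x}(x-z)^2$ appears in Heilmann (1989). In each case $\nu$ is free, and the ranking of imperfect forecasts may depend on it (Patton 2020).

**Example 2 (Non-convex losses).** The multiplicative score with $\phi(t)=t$ and $\mu(z,x)=1-e^{-|z-x|}$ has the loss $L(t)=|t|(1-e^{-|t|})$. This loss is even, and it is not convex because $L''(t)=(2-t)e^{-t}$ for $t>0$. By Proposition 1 and Theorem 1, the resulting functional has essentially no other consistent score.

The same holds for Tukey's biweight $1-((1-t^2)^+)^3$, the truncated square $\min\{t^2,1\}$, the Cauchy loss $\log(1+t^2)$, and $|t|^p$ with $0<p<1$. For each of these functionals, all strictly consistent scores rank any two forecasters identically on every data set.

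**Example 3 (The weight cannot be removed).** The score $e^x\log(1+(x-z)^2)$ elicits a translation invariant functional, which has gaps by Proposition 1. By Theorem 1, a shift by $c$ multiplies the score differences of every strictly consistent score by $e^c$. So this real-valued functional has no strictly consistent score with translation invariant differences.

**Example 4 (Maximum likelihood).** Let $f$ be a positive, continuous and even density that is strictly decreasing on $[0,\infty)$ and not log-concave, such as a Student density. Let $p(x;z)>0$ be any family of densities that is continuous in $z\in\mathbb R$. Suppose that, for every finite sample, the likelihoods of $f(x-z)$ and $p(x;z)$ have a common maximiser.

Put $S(z,x):=\log(f(0)/f(x-z))$ and $S'(z,x):=-\log p(x;z)$. Then $\rho[m]\cap\rho'[m]\neq\emptyset$ for all $m$ with rational weights. By Lemma 1 i) and continuity, this extends to all $m\in\mathcal M$. Lemma 1 iii), Proposition 1 and Theorem 1 now give

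$$p(x;z)=k(x)f(x-z)^\lambda$$

for some $\lambda\ge0$ and some positive function $k$. Duerinckx et al. (2014) characterise log-concave densities by their maximum likelihood estimator among location families. Here $f$ is not log-concave, and $p$ need not be a location family.

## 5. Extensions

By Theorem 3, a translation invariant functional always has a strictly consistent score that shifts merely rescale. We now examine whether this carries over to positive homogeneity and to vectors of functionals.

### 5.1. Transformations and positive homogeneity

Suppose first that forecasts and realisations are strictly positive, with Definitions 1 and 2 read on $(0,\infty)$. Applying Theorems 1 and 3 to the score $S(e^z,e^x)$ gives the following.

**Corollary 3.** *An accuracy rewarding score on $(0,\infty)^2$ elicits a positive homogeneous functional if and only if*

$$S(z,x)=x^\gamma L\big(\log(x/z)\big)\qquad\text{or}\qquad S(z,x)=x^\gamma\int_{\log z}^{\log x}l(\log x-u)\,\nu(du),$$

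*with a loss $L$ or a shortfall triple $(\gamma,l,\nu)$. Such a functional has a homogeneous strictly consistent score. If it has gaps, then $S$ itself is homogeneous, and every consistent score equals $\lambda S(z,x)+k(x)$ with $\lambda\ge0$.*

Theorem 2 i) of Ince et al. (2025) states that homogeneity passes from the functional to its multiplicative score. For general accuracy rewarding scores on $(0,\infty)^2$, this is automatic exactly when the functional has gaps, since otherwise $\nu$ is arbitrary. On the whole line, a homogeneous score need not even exist.

**Proposition 2.** *Let $0<p<q<1$ and $S(z,x):=|z^+-x^+|^p+|z^--x^-|^q$. Then $S$ is an accuracy rewarding score and $\rho$ is positive homogeneous. However, there are no strictly consistent score $S'$ and function $\chi$ such that*

$$S'(tz,tx)-S'(ty,tx)=\chi(t)\big(S'(z,x)-S'(y,x)\big)\qquad\text{for all }x,y,z\in\mathbb R,\ t>0.$$

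*Proof.* Accuracy rewarding is clear. Let $X$ take finitely many values and put $F_X(z):=\mathbb E[S(z,X)-S(0,X)]$. By subadditivity of the two powers,

$$F_X(z)\ge z^p\big(1-2\,\mathbb P(X>0)\big)\ \text{ for }z\ge0,\qquad F_X(z)\ge|z|^q\big(1-2\,\mathbb P(X<0)\big)\ \text{ for }z\le0 .$$

So $F_X$ is non-negative on at least one half-line, and $F_X(0)=0$. Its minimisers are therefore unchanged if its two halves are multiplied by different positive constants. Now $F_{tX}(tz)$ equals $t^pF_X(z)$ for $z\ge0$ and $t^qF_X(z)$ for $z\le0$. Hence $\rho$ is positive homogeneous.

The restriction of $\rho$ to positive random variables has gaps, since $\rho[\delta_1+\delta_2]=\{1,2\}$. By Corollary 3, a strictly consistent $S'$ equals $\lambda|z-x|^p+k(x)$ on $(0,\infty)^2$, and strictness gives $\lambda>0$. This forces $\chi(t)=t^p$. The same argument on $(-\infty,0)^2$ forces $\chi(t)=t^q$, a contradiction. ∎

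### 5.2. Higher-order elicitability

Under regularity conditions, Fissler and Ziegel (2019, 2021) find vectors of risk measures that have no strictly consistent score with translation invariant differences. We show that allowing a factor such as $e^{\gamma c}$ does not restore existence in general, even for a pair of elicitable functionals.

**Proposition 3.** *Let $\boldsymbol\rho$ be the translation invariant pair elicited by $\mathbf S(\mathbf z,x):=1_{z_1\ne x}+e^x1_{z_2\ne x}$, where $\mathbf z=(z_1,z_2)$. There are no strictly consistent $\mathbf S':\mathbb R^2\times\mathbb R\to\mathbb R$ and function $\chi$ such that*

$$\mathbf S'(\mathbf z+c,x+c)-\mathbf S'(\mathbf y+c,x+c)=\chi(c)\big(\mathbf S'(\mathbf z,x)-\mathbf S'(\mathbf y,x)\big)$$

*for all $\mathbf y,\mathbf z,x,c$, where $c$ is added to both coordinates.*

*Proof.* The first component of $\boldsymbol\rho[m]$ maximises $m(\{z\})$, and the second maximises $e^zm(\{z\})$. Let $Q:=(-\infty,0)\times(0,\infty)$. For distinct $a,a'<0$ and distinct $b,b'>0$,

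$$\boldsymbol\rho[\delta_a+\delta_{a'}+e^{-b}\delta_b]=\{a,a'\}\times\{b\},\qquad\boldsymbol\rho[\delta_a+e^{-b}\delta_b+e^{-b'}\delta_{b'}]=\{a\}\times\{b,b'\}.$$

So any two points $\mathbf y,\mathbf z\in Q$ that differ in exactly one coordinate form a value $\boldsymbol\rho[m]$.

The function $\mathbf S(\cdot,m)$ takes finitely many values, and $\mathbf S(\cdot,n)$ is bounded for each $n\in\mathcal M$. For small $\varepsilon>0$, the set $\boldsymbol\rho[m+\varepsilon n]$ thus consists of the minimisers of $\mathbf S(\cdot,n)$ over $\{\mathbf y,\mathbf z\}$. A strictly consistent $\mathbf S'$ satisfies $\mathbf S'(\mathbf y,m)=\mathbf S'(\mathbf z,m)$, so under every $n$ it ranks $\mathbf y$ and $\mathbf z$ as $\mathbf S$ does. As at the end of the proof of Lemma 3, the difference $\mathbf S'(\mathbf z,\cdot)-\mathbf S'(\mathbf y,\cdot)$ is a positive multiple of $\mathbf S(\mathbf z,\cdot)-\mathbf S(\mathbf y,\cdot)$.

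In particular, changing one coordinate from $s$ to $s'$ within $Q$ affects $\mathbf S'(\cdot,x)$ only if $x\in\{s,s'\}$. For $\mathbf z\in Q$ we can therefore write

$$\mathbf S'(\mathbf z,x)=k(x)+\begin{cases}\lambda_1(x)\,1_{z_1\ne x}&\text{if }x<0,\\ \lambda_2(x)\,e^x1_{z_2\ne x}&\text{if }x>0.\end{cases}$$

Evaluating the proportionality at $x=s$ and $x=s'$ shows that $\lambda_1$ and $\lambda_2$ are positive constants. The first line forces $\chi(c)=1$ and the second forces $\chi(c)=e^c$, a contradiction. ∎

## 6. Conclusion

An accuracy rewarding score elicits a translation invariant functional exactly when it has the form (1) or (2). The freedom to choose among many consistent scores, familiar from means and quantiles, belongs only to shortfalls under an Esscher transform. Every other translation invariant functional in this class determines its score. Accuracy rewarding is essential to our proofs of Lemmas 4 and 5, and we do not know whether Theorem 1 holds without it.
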